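# Sparse Additive Off-Policy Evaluation without an Eigenvalue Condition: Optimal Feature Screening and Minimax Rates for the Policy Value

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study off-policy evaluation from $n$ trajectories of length $T$ when the Q-function is additive in $d_0$ of $d$ state variables. We assume no Bellman eigenvalue condition and no model for the transitions or the occupancy ratio. Write $N=nT$ and $H=1/(1-\gamma)$.

We show that feature screening is exponentially easier than estimation. Once $N$ exceeds a fixed polynomial in $d_0$, $H$ and $\log d$, polynomially many convex programs return $O(d_0+d_0H^2/\log N)$ features that include all relevant ones. This size is optimal up to a constant for $N\le e^{c\min(d_0,H)}$, a range in which the value function cannot be estimated consistently.

For fixed $d_0$, we also determine the minimax rate for the value of a static policy, up to logarithms and for all discount factors simultaneously. As the horizon grows, the rate moves from $N^{-1/2}$ to a nonparametric rate in $2d_0$ dimensions.

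*Key words and phrases:* Feature screening, Minimax rate, Off-policy evaluation, Sparse additive model.

## 1 INTRODUCTION

Off-policy evaluation (OPE) uses trajectories collected under one policy to assess another. When the state has many coordinates, an analyst wants to know both the value of the new policy and which coordinates determine it.

Sparse methods for this problem include Dantzig-type temporal difference learning (Geist et al., 2012), Lasso methods for sparse linear decision processes (Hao et al., 2021), and selection of a sufficient state (Ma et al., 2023). Emedom-Nnamdi et al. (2023) used additive value functions. Building on Shi et al. (2022), Zhao et al. (2026) placed the sparse additive structure on the Q-function alone. They obtained error bounds logarithmic in $d$ when either $n$ or $T$ is large, and deduced sure screening in the sense of Fan and Lv (2008). Their restricted eigenvalue condition requires the discounted transition operator to contract sparse spline functions in $L^2$. For stationary data with action probabilities at least $1/C$, contraction is automatic when $\gamma^2C<1$, but this forces $\gamma<0.71$.

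Other analyses avoid contraction by bounding the transition density (Chen and Qi, 2022) or by modeling the occupancy ratio (van der Laan and Kallus, 2026). Mehrabi and Wager (2024) obtained rates slower than $N^{-1/2}$ when that ratio has heavy tails. Realizability alone is known to permit exponential lower bounds (Wang et al., 2021; Chen et al., 2021; Jia et al., 2024). These results leave open what can be learned from a sparse additive Q-function when contraction fails.

We answer this question for both tasks. For screening, the smallest list that can be guaranteed to contain the relevant features has size of order
$$\min\{d,\ d_0H^2/\log N\},$$
for sample sizes from polynomial up to exponential in $\min(d_0,H)$. Throughout this range the value function cannot be estimated consistently, so the result cannot be deduced from an estimation bound. For the policy value, one formula gives the minimax rate at every discount factor. In regression, additivity yields a univariate rate (Stone, 1985). In OPE this benefit is lost, one dimension at a time, while $H$ is of order $\log N$.

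Both procedures test the Bellman equation against thresholded differences of candidate Q-functions. This is related to the level-set partitions of Xie and Jiang (2021). The value estimator combines these tests through minimax weights, an idea found in Donoho (1994) and, for OPE, in Uehara et al. (2020).

Section 2 sets up the problem and Section 3 defines the procedures. Section 4 states the results, and Section 5 evaluates the rate in examples. Proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 Off-policy Evaluation

We observe $n$ independent trajectories of length $T$ from a Markov decision process with states in $[0,1]^d$ and actions in $\{0,1\}$. A generic transition is $(X,A,R,X')$, with $|R|\le d_0$. Actions follow an unknown behavior policy $b$.

**Assumption 1 (Stationarity and overlap).** Each trajectory starts from a law $\mu$ that is invariant under $b$, and $b(a\mid x)\ge1/C$ for all $(x,a)$, where $C\ge2$.

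For a known target policy $\pi$ and a discount factor $\gamma\in(0,1)$, put
$$Df=f(X,A)-\gamma\sum_a\pi(a\mid X')f(X',a).$$
The Q-function satisfies $\mathbb E(R-DQ^\pi\mid X,A)=0$. For a known reference law $\mathbb G$, the policy value is $\theta(Q^\pi)=\int V^\pi d\mathbb G$, where
$$\theta(f)=\int\sum_a\pi(a\mid x)f(x,a)\,\mathbb G(dx).$$
Let $\mathcal A_\pi$ be the set of actions that $\pi$ uses. We call $\pi$ *static* if $|\mathcal A_\pi|=1$.

### 2.2 Sparse Additive Q-functions

Fix $\nu\ge1$. Let $\mathcal H_\nu$ consist of the 1-Lipschitz functions $g:[0,1]\to[-1,1]$ whose derivative of order $r=\lceil\nu\rceil-1$ is $(\nu-r)$-Hölder with constant 1. Let $\mathcal F$ be the class of functions
$$f(x,a)=\alpha+\sum_{j\in\mathcal K}f_{j,a}(x_j),\qquad \alpha\in\mathbb R,\quad|\mathcal K|\le d_0,\quad f_{j,a}\in\mathcal H_\nu .$$

**Assumption 2 (Sparse additive Q-function).** $Q^\pi\in\mathcal F$.

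Write $q_{j,a}$ for the components of $Q^\pi$. Given a signal level $v$, the relevant features are $\mathcal K_v=\{j:\max_a\operatorname{Var}q_{j,a}\ge v\}$, with variances taken under the uniform law.

### 2.3 Notation

Let $U$ be the uniform law on $[0,1]^d$, and set
$$N=nT,\quad H=\frac1{1-\gamma},\quad \ell=\log(Nd),\quad k=2d_0,\quad p=\max\Big\{2,\frac{\log C}{\log(1/\gamma)}\Big\}.$$
Then $H/2\le p\le\max(2,H\log C)$. List the transitions trajectory by trajectory, and let $\mathbb P_1,\mathbb P_2$ be the averages over the two halves of the list. Expectations and the function norms $\|\cdot\|_1,\|\cdot\|_2$ refer to one stationary transition. We write $\operatorname{Lip}f$ for the largest coordinatewise Lipschitz constant of $f$.

Constants $c,K$ may change between lines. They depend only on $\nu,C$ and on the constants $\kappa,\rho$ of Section 4.1. They may also depend on $d_0$ in the results on the value, and on $v$ in those on screening. Throughout, $N$ is even and exceeds such a constant.

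## 3 ESTIMATION AND SCREENING WITH THRESHOLDED INSTRUMENTS

### 3.1 Motivation

Suppose two candidates fit the Bellman equation equally well, and let $\delta$ be their difference. From a state where $\delta=\gamma t$, the process must move on average to a state where $\delta=t$. Under Assumption 1, choosing the action raises the probability of a set of next states by a factor of at most $C$. This suggests that the tail of $\delta$ cannot fall faster than $t^{-p}$, a property that the instrument $(\delta-t)_+$ can test. The proofs locate the level at which additivity forces a faster fall.

### 3.2 Estimating the Policy Value

For $0<h\le1$, define
$$\operatorname{vol}_p(h)=\min\Big\{\prod_{j=1}^ky_j^p:\ h^{1/p}\le y_j\le1,\ \sum_{j=1}^k(1-y_j)\le1\Big\}.\tag{1}$$
Let $\bar p=p$ for a static policy and $\bar p=2p$ otherwise. Put $K_1=k(k+17)+1$, and let the bandwidth $h$ solve
$$Nh^{2\nu}\operatorname{vol}_{\bar p}(h)=H^{k+2}\ell^{K_1+11}.\tag{2}$$
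In this subsection and its proofs, actions are restricted to $\mathcal A_\pi$, and $J$ ranges over the $k$-subsets of $\{1,\dots,d\}$. Choose any $\widehat Q\in\mathcal F$ with
$$|\mathbb P_2[\omega(R-D\widehat Q)]|\le h^\nu\quad\text{for all }\omega\in\Omega,\tag{3}$$
and set $\widehat\theta=\theta(\widehat Q)$. If there is no solution, set $\widehat\theta=0$. The instrument set $\Omega$ depends on the horizon.

*Case $p\ge\log N$.* For each $J$, partition $[0,1]^J$ into cubes of side $1/\lceil H\ell/h\rceil$. For each product $E$ of a cube and an action, include $H\mathbf 1_E/\mathbb P_2\mathbf 1_E$ in $\Omega$.

*Case $p<\log N$.* Set
$$\epsilon=\sqrt h\,\ell^{-6},\qquad\eta^2=\operatorname{vol}_{\bar p}(h)\,\ell^{-K_1},\qquad\|\delta\|_h=\max(\|\delta\|_\infty,\,h\operatorname{Lip}\delta).$$
Let $\mathcal B_J$ be the set of functions $\delta(x,a)$ that are additive in $x_J$ and have $\|\delta\|_h\le1$. By the standard entropy bound for Lipschitz functions, $\mathcal B_J$ contains a symmetric sup-norm net $\mathcal N_J$ of mesh $\epsilon/\ell$ with $\log|\mathcal N_J|\le Kh^{-3/2}\ell^7$.

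Write $\bar g(x)=\max_ag(x,a)$, and let $a_g(x)$ be the smallest maximizer. Let $\mathcal W_J$ consist of the functions
$$w_{g,t}(x,a)=(\bar g(x)-t)_+\mathbf 1\{a=a_g(x)\},\qquad g\in\mathcal N_J,\quad t\in\{0,\epsilon,2\epsilon,\dots\}.$$
Only thresholds $t\le1$ give nonzero functions. Define
$$\operatorname{tol}(w)=\eta\|w\|_2+\epsilon\|w\|_1+\eta^2,$$
and let $\widehat{\operatorname{tol}}(w)$ be the same expression computed under $\mathbb P_1$. Let $\widehat{\mathcal W}_J$ be the convex hull of $\{\pm w/\widehat{\operatorname{tol}}(w):w\in\mathcal W_J\}$.

Consider the linear functionals $\varphi(\delta)=\theta(\delta)/(\ell h^{1/p})$ and $\varphi(\delta)=\ell\,\delta(x,a)$, with $x_J$ on a grid of mesh $N^{-2}$. For each $J$ and each such $\varphi$, include in $\Omega$ one solution of
$$\min_{\omega\in\widehat{\mathcal W}_J}\ \max_{\delta\in\mathcal B_J}\ \{\varphi(\delta)-4\mathbb P_1[\omega D\delta]\}.\tag{4}$$

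### 3.3 Screening by Convex Programming

Here both actions are used. With $\phi_l(z)=\min\{1,(Nz-l+1)_+\}$, consider the linear splines
$$f_\beta(x,a)=\beta_{0,a}+\sum_{j=1}^d\sum_{l=1}^N\beta_{j,l,a}\phi_l(x_j).$$
Define $\langle f,g\rangle_*=\sum_{j,a}\int_0^1f_{j,a}'g_{j,a}'$, with seminorm $|\cdot|_*$. Start from the convex set
$$\mathcal C=\{\beta:\ \|\beta\|_1\le4d_0H,\ \ |f_\beta|_*^2\le2d_0,\ \ |\beta_{j,l,a}|\le1/N\}.$$
A *slice* for feature $j$ and action $a$ is a set $\{\beta\in\mathcal C:(f_\beta)_{j,a}(z)-(f_\beta)_{j,a}(z')\ge\sqrt v\}$, where $z,z'$ are knots. Let $m=\lceil K_0d_0(1+H^2/\log N)\rceil$ for a sufficiently large constant $K_0\ge8/v$. Let $\mathsf S_t(y)=(1-t/|y|)_+\,y$ denote soft thresholding in the Euclidean norm. Repeat the following steps.

1. Let $\widehat{\mathcal K}$ be the set of features with a nonempty slice. If $|\widehat{\mathcal K}|\le3m$, return it.
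2. Let $f^{(0)}$ correspond to the point of $\mathcal C$ with least Euclidean norm. For this round, ignore the features in which $f^{(0)}$ has a component with oscillation above $\sqrt v/2$. There are at most $8d_0/v\le m$ of them.
3. From the remaining features, choose $j_1,\dots,j_m$ with nonempty slices for a common action $a_0$. Let $f^{(i)}$ correspond to the least-norm point of such a slice for $j_i$. Put
$$\delta_i=f^{(i)}-f^{(0)},\qquad\Gamma=I+(\langle\delta_i,\delta_{i'}\rangle_*)_{i,i'},\qquad\Phi=\Gamma^{-1/2}(\delta_1,\dots,\delta_m)^\top .$$
4. For all actions $a$, all $i\le m$ and all $t\in\{1,\gamma^{-1},\gamma^{-2},\dots\}$, add to $\mathcal C$ the constraint
$$|\mathbb P_2[w(R-Df_\beta)]|\le N^{-1/5},\qquad w=\mathbf 1\{A=a\}[\mathsf S_t\Phi(X,a)]_i.\tag{5}$$

Each optimization is a second-order cone program, and only finitely many of the instruments in (5) are nonzero.

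## 4 FINITE-SAMPLE BOUNDS

### 4.1 Additional Technical Conditions

**Assumption 3.** The density of $\mu$ lies in $[1/\kappa,\kappa]$, and that of $\mathbb G$ is at most $\kappa$. The $\beta$-mixing coefficient of the state chain at lag $t$ is at most $\kappa\rho^t$, where $\rho\in[1/2,1)$.

An *instance* is a process satisfying Assumptions 1–3. The density and mixing conditions follow Zhao et al. (2026). Assumption 1 takes the place of their eigenvalue condition. All results below depend on $(n,T)$ only through $N$, so they cover a single trajectory.

### 4.2 Minimax Rate for the Policy Value

Let $h_p$ be the solution of
$$Nh^{2\nu}\operatorname{vol}_p(h)=H^{2d_0+2},$$
and define $h_{\bar p}$ in the same way with $\operatorname{vol}_{\bar p}$.

**Theorem 1.** *Fix $d_0$. There is a constant $K$ such that the following holds for all $d\ge2d_0$, $\gamma\in(0,1)$ and $N\ge H^{2d_0+2}\ell^K$.*

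*(i) For every target policy and every instance, with probability at least $1-1/N$,*
$$|\widehat\theta-\theta(Q^\pi)|\le\ell^K\,h_{\bar p}^{\,\nu+1/p}.$$

*(ii) For a static policy, every estimator has error at least $\ell^{-K}h_p^{\,\nu+1/p}$ with probability at least $1/3$ on some instance. This remains true when $b$ and the transition kernel are known.*

Since $\bar p=p$ for a static policy, the bounds match. Substituting the closed form of (1) from Lemma 2 gives four regimes.

**Corollary 1.** *Under the conditions of Theorem 1, the minimax error for a static policy is as follows, up to powers of $\ell$.*

| Regime | Minimax error |
|---|---|
| $\gamma^2C\le1$ | $N^{-1/2}$ |
| $\gamma$ fixed and $\gamma^2C>1$ | $N^{-(\nu+1/p)/(2\nu+1)}$ |
| $p=\dfrac{\log N}{(2\nu+j)\log\{j/(j-1)\}}$, $\ j=2,\dots,2d_0$ | $N^{-\nu/(2\nu+j)}$ |
| $p\ge\log N$ | $(H^{2d_0+2}/N)^{\nu/(2\nu+2d_0)}$ |

**Remark 1.** For fixed $\gamma$, the exponent exceeds the exponent $(\lfloor\nu\rfloor-1)/(2\lfloor\nu\rfloor-1)$ that Zhao et al. (2026) obtain under their eigenvalue condition. The last row shows that, for $N\le e^p$, a scalar functional of an additive Q-function has the exponent of a general smooth function of $2d_0$ variables.

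**Remark 2.** For a general target policy, the upper bounds in the first, second and fourth rows are unchanged. In the transition window we prove only the bound with $\operatorname{vol}_{2p}$. The estimator (3) establishes the statistical limit, and we do not claim that it is efficiently computable.

### 4.3 Feature Screening

Now $d_0$ may grow, and no constant depends on it.

**Theorem 2.** *Fix $v\in(0,1/48]$. There is an absolute constant $A_0$ such that the following holds when $d\ge d_0$ and $N\ge(d_0H\ell)^{A_0}$.*

*(i) For every target policy and every instance, with probability at least $1-1/N$, the procedure of Section 3.3 stops after $(Nd)^{O(1)}$ cone programs, with an absolute exponent, and*
$$\mathcal K_v\subseteq\widehat{\mathcal K},\qquad|\widehat{\mathcal K}|\le Kd_0\Big(1+\frac{H^2}{\log N}\Big).$$

*(ii) Suppose also that $\log N\le c\min(d_0,H)$ and that $\pi$ is static. Any rule returning at most $c\min\{d,\,d_0H^2/\log N\}$ features misses a member of $\mathcal K_v$ with probability at least $1/3$ on some instance. Moreover, every estimator of $V^\pi$ has $L^2(\mu)$ error at least $c\sqrt{d_0}$ with probability at least $1/3$ on some instance.*

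**Remark 3.** The proof explains the list size. The data can leave about $H^2/\log N$ directions of the Q-function undetermined, and each direction can involve $d_0$ features. A larger family of such directions would have a norm too concentrated to satisfy the tail property of Section 3.1. We have not optimized $A_0$. The lower bounds in both theorems use transition kernels without densities, which the model allows.

## 5 NUMERICAL EXAMPLES

Take $C=2$, $\nu=3$, $d_0=2$, and $d$ polynomial in $N$. The table gives the exponent $e$ in the minimax error $N^{-e}$. The entries are rounded evaluations of Corollary 1, not simulations.

| Horizon | $e$ |
|---|---|
| $\gamma\le0.707$ | 0.500 |
| $\gamma=0.8$ | 0.475 |
| $\gamma=0.98$ | 0.433 |
| $p/\log N=0.180$ | 0.375 |
| $p/\log N=0.274$ | 0.333 |
| $p/\log N=0.348$ | 0.300 |

For comparison, the bound of Zhao et al. (2026) has exponent $0.4$ under their eigenvalue condition.

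## Appendix A. Technical Lemmas

Write $\varepsilon=R-DQ^\pi$.

**Lemma 1.** *(i) Let $\mathcal G$ be a fixed finite class of functions of $(X,A,X')$ bounded by 2, and let $\xi^2=K\ell(\ell+\log|\mathcal G|)/N$. With probability at least $1-N^{-2}$,*
$$|\mathbb P_ig-\mathbb Eg|\le\xi\|g\|_2+\xi^2\qquad(g\in\mathcal G,\ i=1,2).$$

*(ii) Let the function $\omega(x,a)$ be fixed or determined by the first half of the data. For constants $s,z>0$,*
$$\Pr\big\{|\mathbb P_2[\omega\varepsilon]|>Kd_0s\sqrt{z/N},\ \ \mathbb P_2\omega^2\le s^2\big\}\le2e^{-z}.$$

*Proof.* The listed triples $(X,A,X')$ have a common law, and their mixing coefficient at lag $q$ is at most $\kappa\rho^{q-1}$. Cut each half into blocks of length $q\asymp\ell$ with $N\kappa\rho^{q-1}\le N^{-3}$. By the coupling lemma of Berbee (1979), outside an event of probability $N^{-3}$, the odd blocks coincide with independent blocks having the same laws. The same holds for the even blocks. A centered block sum is bounded by $4q$ and has variance at most $q^2\|g\|_2^2$. Bernstein's inequality and a union bound give (i).

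Given the past and $(X,A)$, the variable $\varepsilon$ has mean zero and lies in an interval of length $4d_0$. By Hoeffding's lemma, $\exp\{\lambda\sum\omega\varepsilon-2d_0^2\lambda^2\sum\omega^2\}$ is a supermartingale along the second half. Markov's inequality gives (ii). ∎

**Lemma 2.** *(i) Let $h<1$, $w=1-h^{1/p}$ and $j=\lfloor1/w\rfloor$. Then $\operatorname{vol}_p(h)=h^j(jw)^p$ if $j<k$, and $\operatorname{vol}_p(h)=h^k$ otherwise. The latter case holds when $p\ge k\log(1/h)$. Also,*
$$\max(h^k,4^{-p}h)\le\operatorname{vol}_p(h)\le h.$$

*(ii) Let $p\le\ell$, $r\in[0,1]$ and $y_j\in[h^{1/p},1]$, with $\sum_j(1-y_j)\le1+r+1/\ell$. Then*
$$\max\Big(r,\prod_jy_j\Big)^p\ge e^{-8}\operatorname{vol}_{2p}(h).$$
*If $r=0$, the same holds with $\operatorname{vol}_p(h)$.*

*Proof.* (i) The function $\sum\log y_j$ is concave and increasing. It is therefore minimized by setting as many $y_j$ as possible to $h^{1/p}$ and spending the remaining budget on one more coordinate. This gives the formula. For the bound $4^{-p}h$, all but the smallest $y_j$ are at least $1/2$, and $y\ge4^{-(1-y)}$ on $[1/2,1]$.

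(ii) First let $r=0$. All but the smallest $y_j$ are at least $1/4$, and raising these by a total of at most $1/\ell$ makes $y$ feasible in (1). This multiplies $\prod y_j^p$ by at most $e^{4p/\ell}$.

For $r>0$, raise the $y_j$ if necessary until their product is $\max(r,\prod y_j)$. Then each $\sqrt{y_j}\ge r$, so
$$\sum_j(1-\sqrt{y_j})\le\frac{1+r+1/\ell}{1+r}\le1+1/\ell.$$
Apply the first argument to $\sqrt{y_j}$ with exponent $2p$. ∎

**Lemma 3 (Stability).** *In the setting of Theorem 1, let $p<\log N$. Suppose $\delta\in\mathcal B_J$ satisfies $|\mathbb E[wD\delta]|\le\operatorname{tol}(w)$ for all $w\in\mathcal W_J$. Then $|\theta(\delta)|\le\ell h^{1/p}$ and $\|\delta\|_\infty\le1/\ell$.*

*Proof.* Note that $H\le2\ell$ and, by (2), $1/N\le\eta^2\le h\ell^{-K_1}$.

*Step 1: a tail inequality.* Take $g\in\mathcal N_J$ within $\epsilon$ of $\delta$, and put $\psi(t)=\|(\bar g-t)_+\|_2$. Given $t\ge0$, take a threshold $t'\in[\gamma t+3\epsilon,\gamma t+4\epsilon]$ and let $w=w_{g,t'}$. Wherever $w>0$,
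$$D\delta\ge w+t'-\gamma\bar g(X')-2\epsilon\ge w-\gamma(\bar g(X')-t)_++\epsilon .$$
Multiply by $w$ and take expectations. Since $X'\sim\mu$, the hypothesis and Cauchy–Schwarz give
$$\|w\|_2^2\le(\gamma\psi(t)+\eta)\|w\|_2+\eta^2.$$
Hence $\|w\|_2\le\gamma\psi(t)+2\eta$. Overlap gives $\psi(t')\le\sqrt C\|w\|_2$.

Let $G=g-4H\epsilon$ and $\Psi(t)=\|(\bar G-t)_+\|_2$. Since $\gamma H+1=H$, we have shown
$$\Psi(\gamma t)\le\sqrt C\{\gamma\Psi(t)+2\eta\}\qquad(t\ge0).$$
Now $\max(1,\gamma\sqrt C)=\gamma^{1-p/2}\le\sqrt C$. Iterating at most $2+H\log N$ times yields
$$\Psi(\gamma yt)\le Ky^{1-p/2}\{\Psi(t)+\ell^2\eta\}\qquad(1/N\le y\le1).\tag{6}$$
The same holds with $(-\delta,-g)$ in place of $(\delta,g)$.

*Step 2: the value.* Take $t=1$ and $y=h^{1/p}$ in (6). Since $\Psi(1)=0$ and $\ell^2\eta\le\sqrt h$, we get $\Psi(0)\le Kh^{1/p}$. Using both signs and $H\epsilon\le h^{1/p}$ gives $\|\max_a|\delta(\cdot,a)|\|_2\le Kh^{1/p}$. The first claim follows from Assumption 3.

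*Step 3: a critical level.* Suppose that $\|\delta\|_\infty>1/\ell$. Replace each additive component $G_j$ of $G(\cdot,a)$ by its decreasing rearrangement $G_j^*$, and call the resulting function $G^*(u,a)$, $u\in[0,1]^k$. It is continuous and has the same distribution as $G(\cdot,a)$ under Lebesgue measure. The Lipschitz bound gives $G_j^*(0)-G_j^*(u)\le u/h$.

Call $G^*((\tfrac12,\dots,\tfrac12),a)$ the *center* of $G(\cdot,a)$. Negating a function negates its center. Define
$$\tau=\max\Big\{G^*(u,a):\ a\in\mathcal A_\pi,\ u\in[0,\tfrac12]^k,\ \prod_ju_j\ge\eta^2\Big\}.$$
Let $c_0$ be the largest absolute center of $g$ over the actions. We choose the sign of $(\delta,g)$ according to two cases, recalling that $4H\epsilon\le8\ell^{-5}$.

- If $c_0\ge\ell^{-3}$, choose it so that some center of $g$ equals $c_0$. Then $\tau\ge c_0-4H\epsilon\ge\ell^{-3}/2$. Set $r=0$ if $\pi$ is static, and $r=(c_0-4H\epsilon)/\tau$ otherwise.
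- If $c_0<\ell^{-3}$, choose it so that $\sup g\ge1/(2\ell)$. Some component then has $G_j^*(0)-G_j^*(1/2)\ge1/(3k\ell)$. Taking $u_j=h\ell^{-5}$ and the other coordinates equal to $1/2$ shows that $\tau\ge1/(4k\ell)$. Set $r=0$.

In either case $\tau\ge\ell^{-3}/2$, and every center of $G$ is at least $-(r+1/\ell)\tau$.

If $G^*(u,a)>\tau$, then $\prod_j\min(u_j,1/2)<\eta^2$, and so $\prod_ju_j<2^k\eta^2$. The set of such $u$ has volume at most $K\ell^{k-1}\eta^2$. Thus $\Psi(\tau)^2\le K\ell^{k-1}\eta^2$. Chebyshev's inequality and (6) now give
$$\mu(\bar G\ge y\tau)\le\frac{H^2\Psi(\gamma y\tau)^2}{(y\tau)^2}\le K\ell^{k+11}y^{-p}\eta^2 .$$
Since $G^*$ is decreasing in each coordinate, for $y\in[1/N,1]$ we obtain
$$G^*(u',a)\ge y\tau\quad\Longrightarrow\quad y^p\prod_ju_j'\le\ell^{k+12}\eta^2.\tag{7}$$

*Step 4: changing one coordinate.* Let $(u,a)$ attain $\tau$. By monotonicity we may assume $\prod u_j=\eta^2$. Put
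$$\Delta_j=G_j^*(u_j)-G_j^*(1/2)\ge0,\qquad y_j=\max(h^{1/p},\,1-\Delta_j/\tau).$$
Replacing $u_j$ by $h\ell^{-5}$ leaves $G^*\ge(1-1/\ell)\tau$, so (7) gives $u_j\ge h/(4\ell^{k+17})$. If $y_j>h^{1/p}$, replacing $u_j$ by $1/2$ gives $u_j\ge y_j^p/(2\ell^{k+12})$. In all cases $u_j\ge y_j^p/(4\ell^{k+17})$.

If $r>0$, applying (7) to the largest center also gives $\eta^2\ge r^p2^{-k}\ell^{-k-12}$. The lower bound on the centers gives
$$\sum_j(1-y_j)\le\sum_j\Delta_j/\tau\le1+r+1/\ell.$$
By Lemma 2(ii),
$$\eta^2\ge(4\ell^{k+17})^{-k}\max\Big(r,\prod_jy_j\Big)^p\ge e^{-8}(4\ell^{k+17})^{-k}\operatorname{vol}_{\bar p}(h).$$
For large $N$, this contradicts the definition of $\eta$. ∎

**Lemma 4 (Construction of instances).** *Let $\pi$ always choose action 1.*

*(i) Let $P$ be a Markov kernel with $UP\le CU$. Let $V$ be a sum of $d_0$ univariate functions from $\frac12\mathcal H_\nu$, in distinct coordinates. There is an instance with $\mu=U$, $V^\pi=V$, and rewards in $\{\pm d_0\}$ of mean $\mathbf 1\{a=1\}(V-\gamma PV)$. The law of its states and actions does not depend on $V$.*

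*(ii) Let $Y:[0,1]^d\to\mathbb R^m$ be bounded and have density $f$ under $U$. Suppose $\gamma^mf(y)\le Cf(y/\gamma)$ for almost all $y$ in a set $\mathcal E$. Then there is a kernel $P$ with $UP\le CU$ and $\gamma PY=Y$ almost everywhere on $\{Y\in\mathcal E\}$. If a set of states $\mathcal T$ is disjoint from $\{\gamma Y\in\mathcal E\}$ and $U(Y\notin\mathcal E)\le CU(\mathcal T)$, then $P$ can be chosen to send all states with $Y\notin\mathcal E$ into $\mathcal T$.*

*Proof.* (i) Let $b(1\mid x)=1/C$. Action 1 moves according to $P$, and action 0 draws a fresh state from $P_0=(CU-UP)/(C-1)$. Given the state and action, draw the reward independently of the next state. Then $U$ is invariant, and regeneration bounds the mixing coefficient at lag $t$ by $C^{-t}$. Finally, $Q^\pi(\cdot,1)=V$, and $Q^\pi(\cdot,0)=\gamma\int VdP_0$ is a constant of modulus at most $d_0/2$. Thus $Q^\pi\in\mathcal F$.

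(ii) If $Y(x)\in\mathcal E$, draw $X'$ from the conditional law of $U$ given $Y=Y(x)/\gamma$. The resulting image measure $\lambda$ has $U$-density
$$\mathbf 1\{\gamma Y\in\mathcal E\}\,\gamma^mf(\gamma Y)/f(Y)\le C.$$
Send the remaining states to the normalization of $CU-\lambda$, or to $U(\cdot\mid\mathcal T)$ for the last assertion. Either choice keeps $UP\le CU$. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 Proof of Theorem 1(i)

The difference $\delta$ of two members of $\mathcal F$ depends on at most $k$ coordinates and satisfies
$$h\operatorname{Lip}\delta\le K(\|\delta\|_\infty+h^\nu).\tag{8}$$
For $\nu=1$ this is immediate. For $\nu>1$, a univariate section is within $Kh^\nu$ of its Taylor polynomial on an interval of length $h$, and (8) follows from Markov's inequality for polynomials.

In each case below we show that $Q^\pi$ satisfies (3) with probability at least $1-1/N$. On that event, $\delta=\widehat Q-Q^\pi$ obeys
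$$|\mathbb P_2[\omega D\delta]|\le2h^\nu\qquad(\omega\in\Omega).\tag{9}$$

*Case $p\ge\log N$.* The solution of (2) with $h^k$ in place of the volume has $h^k\ge1/N$. By Lemma 2(i), it is therefore the solution of (2). Each cell $E$ then satisfies $N\Pr(E)\ge cH^2h^{-2\nu}\ell^3$, and there are at most $KNd^k$ cells. By Lemma 1, simultaneously for all cells,
$$\tfrac12\Pr(E)\le\mathbb P_2\mathbf 1_E\le2\Pr(E),\qquad|\mathbb P_2[\mathbf 1_E\varepsilon]|\le K\sqrt{\ell\Pr(E)/N}.$$
Hence $Q^\pi$ satisfies (3).

Take $J$ containing the variables of $\delta$, and a cell containing a maximizer of $|\delta|$. After a change of sign if necessary, on this cell
$$H\,D\delta\ge\|\delta\|_\infty-kh\operatorname{Lip}\delta/\ell .$$
By (8) and (9), $\|\delta\|_\infty\le3h^\nu$. Since $h^{1/p}\ge1/e$, we get $|\theta(\delta)|\le Kh^{\nu+1/p}$.

*Case $p<\log N$.* Apply Lemma 1(i) to all functions $w$, $w^2$ and $wDg$, with $w\in\mathcal W_J$ and $g\in\mathcal N_J$. Then $\xi^2\le Kh^{-3/2}\ell^8/N$, while (2) gives $N\eta^2\ge h^{-2\nu}\ell^{11}$. Thus $\xi\le\eta/\ell$.

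It follows that the empirical and population $L^2$ norms of $w$ differ by at most $2\xi$, and the $L^1$ norms by at most $\operatorname{tol}(w)/\ell$. Replacing $\delta'\in\mathcal B_J$ by a net point changes an empirical or population mean of $wD\delta'$ by at most $K\operatorname{tol}(w)/\ell$. Hence, for all $J$, $w\in\mathcal W_J$, $\delta'\in\mathcal B_J$ and $i=1,2$,
$$\tfrac12\le\frac{\widehat{\operatorname{tol}}(w)}{\operatorname{tol}(w)}\le2,\qquad(\mathbb P_2w^2)^{1/2}\le\frac{\operatorname{tol}(w)}\eta,\qquad|(\mathbb P_i-\mathbb E)[wD\delta']|\le\frac{\operatorname{tol}(w)}4.\tag{10}$$

By convexity, every $\omega\in\Omega$ has $\mathbb P_2\omega^2\le4/\eta^2$. There are at most $(Nd)^K$ such instruments, and all are determined by the first half. Lemma 1(ii) gives
$$|\mathbb P_2[\omega\varepsilon]|\le K\sqrt{\ell/(N\eta^2)}\le h^\nu$$
for all of them, so $Q^\pi$ satisfies (3).

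For $\delta'\in\mathcal B_J$, let $s=4\max_{\omega\in\widehat{\mathcal W}_J}\mathbb P_1[\omega D\delta']$. By (10), the function $\delta'/\max(1,s)$ satisfies the hypothesis of Lemma 3. Hence $\varphi(\delta')\le1+s$ for every functional $\varphi$ in (4). The sets in (4) are compact and convex, and the objective is affine in each argument. By the minimax theorem, the value of (4) is at most 1.

By (10), $|(\mathbb P_1-\mathbb P_2)[\omega D\delta]|\le\|\delta\|_h$ when $J$ contains the variables of $\delta$ and $\omega\in\widehat{\mathcal W}_J$. Homogeneity and (9) therefore give
$$|\varphi(\delta)|\le5\|\delta\|_h+8h^\nu .$$
Applying this to the grid evaluations, and adding the grid error, yields $\|\delta\|_\infty\le(6\|\delta\|_h+8h^\nu)/\ell$. With (8), this gives $\|\delta\|_h\le Kh^\nu$. The remaining functional then gives $|\theta(\delta)|\le K\ell h^{\nu+1/p}$.

In both cases, monotonicity of the volume gives $h\le\ell^Kh_{\bar p}$, which completes the proof. ∎

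### B.2 Proof of Theorem 1(ii)

Write $h=h_p\in[1/N,1)$. If $p=2$, then $H\le4$, and Lemma 2(i) gives $h^{\nu+1/2}\le KN^{-1/2}$. In Lemma 4(i), take $P(x,\cdot)=U$ and compare the constant functions $V=0$ and $V=N^{-1/2}/\ell$. The Kullback–Leibler divergence between the data laws is at most $K/\ell^2$, and Le Cam's two-point bound proves the claim.

Now let $p>2$, so that $\gamma^{-p}=C$. We construct $\delta=1-\sum_{j\le k}u_j(x_j)$ and a kernel with $UP\le CU$ such that
$$ch^\nu u_j\in\mathcal H_\nu,\qquad\inf\delta\ge\ell^{-K}h^{1/p},\qquad\int(\delta-\gamma P\delta)^2dU\le\frac{\ell^K\operatorname{vol}_p(h)}{H^{k+2}}.\tag{11}$$
Given (11), apply Lemma 4(i) to
$$V_1=M\Big(1-\sum_{j\le d_0}u_j\Big),\qquad V_0=M\sum_{d_0<j\le k}u_j,\qquad M=h^\nu\ell^{-K'}.$$
Their difference is $M\delta$. For large $K'$, the divergence between the data laws is at most $KNM^2\int(\delta-\gamma P\delta)^2dU\le1/\ell$. The policy values differ by at least $M\inf\delta$, so the theorem follows.

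*The components.* Let
$$\sigma(z)=\log(1+z)+(2k-1)\log\{1+\log(1+z)\}.$$
For parameters $k'\le k$, $q\in[1,p]$ and $t_j\ge h$, put $u_j(x)=1-e^{-\sigma(x/t_j)/q}$ for $j\le k'$, and $u_j=0$ otherwise. Each derivative of $e^{-\sigma/q}$ is bounded on $[0,\infty)$, uniformly in $q\ge1$. This gives the first part of (11).

Differentiation shows that the density of $\sigma(X_j/t_j)$ has logarithmic derivative at most $1-(2k-2)/(2k+z)$ at each interior point $z$ of its support. Substitute $z=-q\log(1-u)$, which lies between $qu$ and $qu/(1-u)$. The density $f_j$ of $u_j(X_j)$ then satisfies, on its support,
$$u(\log f_j)'(u)\le\frac{(q+1)u}{1-u}-\frac{(2k-2)qu}{2k+qu}.$$
The sum $S=1-\delta$ has density $f(s)=s^{k'-1}\int\prod_jf_j(s\omega_j)\,d\omega$, with the integral over the simplex. As $s$ increases, the integrand is smooth until it drops to zero, and then it stays zero. Summing the preceding inequality over $j$ gives
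$$s(\log f)'(s)\le k'-1+\frac{(q+1)s}{1-s}-\frac{(2k-2)qs}{2k+qs}\qquad(0<s<1),\tag{12}$$
understood in integrated form, with downward jumps allowed.

*The parameters.* Let $p_0=2(2k+\log C)$. We distinguish three cases.

(a) If $p\le p_0$, take $k'=1$, $q=p$, $t_1=h$ and $s_0=0$. Then $\inf\delta=e^{-\sigma(1/h)/p}\ge\ell^{-K}h^{1/p}$.

(b) If $p_0<p\le\ell^2$, take $q=p$ and $s_0=2k/p$. Let $y$ attain (1), ordered so that $y_j<1$ exactly when $j\le k'$. Choose $t_j$ so that $u_j(1)=(1-h^{1/p}/p)(1-y_j)$. Then $\inf\delta\ge h^{1/p}/p$. Also $h\le e^{-\sigma(1/t_j)}\le ey_j^p$, which implies $t_j\ge h$ and $\min(1,t_j)\le\ell^Ky_j^p$.

(c) If $p>\ell^2$, take $k'=k$, $t_j=h$, $q=2k\sigma(N)$ and $s_0=2k/p$. Then $\delta\ge1/2$, $q\le K\ell$ and $p\ge4(q+1)$.

This proves the second part of (11).

*The kernel.* In each case, the right side of (12) is at most $(p+1)s/(1-s)$ for $s\ge s_0$. So $(1-s)^{p+1}f(s)$ is nonincreasing there. Hence Lemma 4(ii) applies with $Y=\delta$ and $\mathcal E=(0,\gamma(1-s_0)]$.

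The residual $\delta-\gamma P\delta$ vanishes almost everywhere outside $\{S<s_1\}$, where
$$s_1=1-\gamma(1-s_0)\le s_0+(\log C)/p.$$
On that set, $\sigma(X_j/t_j)\le-q\log(1-s_1)\le p_0q/p$ for each $j\le k'$. Therefore
$$U(S<s_1)\le K\prod_{j\le k'}\min(1,t_jq/p).\tag{13}$$
In cases (a) and (b), the residual is bounded by 1 and $H\le2\ell^2$. The right side of (13) is at most $\ell^K\operatorname{vol}_p(h)$, using Lemma 2(i) in case (a). This proves (11) in these cases.

In case (c), we have $s_1\le1/2$. Integrating (12) and rescaling gives
$$\frac{U(S<s_1)}{U(S<s_0)}\le\Big(\frac{s_1}{s_0}\Big)^ke^{2(q+1)(s_1-s_0)}\le e^{p(s_1-s_0)}\le C.$$
We may therefore take $\mathcal T=\{S<s_0\}$ in Lemma 4(ii). The residual is then at most $s_1\le K/H$ in absolute value, and (13) is at most $K(h\ell/H)^k$. Since $h^k\le\operatorname{vol}_p(h)$, (11) follows. ∎

### B.3 Proof of Theorem 2(i)

*Step 1: uniform bounds.* Since $\Gamma\succeq I$, each coordinate $\Phi_i$ is a spline whose coefficients have $\ell_1$ norm at most $B=8d_0H\sqrt m$. In particular, only $O(H\ell)$ thresholds in (5) matter. We claim that, with probability at least $1-1/N$,
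$$|\mathbb P_2[w\varepsilon]|\le\tfrac12N^{-1/5},\qquad|(\mathbb P_2-\mathbb E)[wD\Phi_i]|\le N^{-1/5},\tag{14}$$
simultaneously for all $m$-tuples $\Phi$ of splines obeying this $\ell_1$ bound and all associated instruments $w$.

We use Maurey's sampling argument (Pisier, 1981). For any probability measure $\lambda$, each $\Phi_i$ is within $BN^{-1/4}$ in $L^2(\lambda)$ of an average of $\lceil\sqrt N\rceil$ terms, each equal to zero or to $\pm B$ times a basis function. Take $\lambda$ uniform over actions, with state marginal the average of $\mu$ and the empirical laws of $X$ and $X'$.

The approximating tuples belong to a fixed class of log-cardinality at most $Km\ell\sqrt N$. Apply Lemma 1 to this class after rescaling. Since $\mathsf S_t$ is 1-Lipschitz and $|w|\le B$, both quantities in (14) are at most $KB^2\ell\sqrt m\,N^{-1/4}$. This proves (14) for large $A_0$. We work on this event from now on.

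*Step 2: relevant features survive.* The linear interpolant of $Q^\pi$ lies in the initial set $\mathcal C$ and has uniform error at most $d_0/N$. By (14), it satisfies every constraint (5). A component of variance at least $v$ has oscillation at least $2\sqrt v$. Hence every feature in $\mathcal K_v$ always has a nonempty slice.

*Step 3: each round makes progress.* We show that, in every round, some $f^{(i)}$ with $0\le i\le m$ satisfies $|\mathbb P_2[w(R-Df^{(i)})]|>2N^{-1/5}$ for one of the new instruments. Suppose not. Taking differences and using $\Gamma\succeq I$ and (14), we get
$$\mathbb E\big[\mathbf 1\{A=a\}\,\mathsf S_t\Phi(X,a)^\top D\Phi\big]\le5m^{3/2}N^{-1/5}\le N^{-1/6}\tag{15}$$
for both actions and every threshold $t$ in (5). Let $Z(x)=\max_a|\Phi(x,a)|$. We derive incompatible bounds on $\int Z^2dU$.

For the lower bound, let $\zeta_i$ be the centered $j_i$-th component of $\delta_i(\cdot,a_0)$. It is 2-Lipschitz with oscillation at least $\sqrt v/2$, so $\varsigma:=\sum_i\operatorname{Var}\zeta_i\ge cm$. Under $U$, the $\zeta_i$ are independent. Also $\Gamma_{ii}\le1+8d_0\le9d_0$. Thus
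$$\varsigma=\int\sum_i\zeta_i\,\delta_i(\cdot,a_0)\,dU\le\Big(\int\zeta^\top\Gamma\zeta\,dU\int Z^2dU\Big)^{1/2}\le\Big(9d_0\varsigma\int Z^2dU\Big)^{1/2},$$
and so
$$\int Z^2dU\ge cm/d_0.\tag{16}$$

For the upper bound, we use the following consequence of the convex distance inequality (Talagrand, 1995). Suppose that for each $x$ there is a nonnegative vector $c(x)$ of Euclidean norm at most 1 such that
$$Z(x)\le Z(y)+\sum_jc_j(x)\mathbf 1\{x_j\ne y_j\}\quad\text{for all }y.$$
Then $U(|Z-z_0|\ge u)\le4e^{-u^2/4}$, where $z_0$ is a median of $Z$.

Our $Z$ is a maximum of additive functions $e^\top\Phi(\cdot,a)$ with $|e|=1$. Each satisfies $|e^\top\Phi|_*\le1$, so the squared oscillations of its components sum to at most 1. The condition therefore holds, with $c(x)$ the vector of oscillations of the function that is maximal at $x$. Writing $\psi(t)=\|(Z-t)_+\|_2$ and using Assumption 3, we obtain for $u\ge0$
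$$\int Z^2dU\le2z_0^2+K,\qquad\psi(z_0-1)\ge c,\qquad\psi(z_0+u)\le Ke^{-u^2/8}.\tag{17}$$

Suppose $\gamma t$ is a threshold, and put $\omega_a=\mathbf 1\{A=a\}(|\Phi(X,a)|-\gamma t)_+$. At threshold $\gamma t$, the integrand in (15) is at least $\omega_a^2-\omega_a(Z(X')-t)_+$. Stationarity and Cauchy–Schwarz give $\|\omega_a\|_2\le\psi(t)+N^{-1/12}$. By overlap,
$$\psi(\gamma t)\le\sqrt{2C}\,\{\psi(t)+N^{-1/12}\}.$$

If $z_0\ge2$, let $t_0$ be the largest threshold not exceeding $z_0-1$, and let $r=\lfloor\log N/(12\log(2C))\rfloor$. Iterating $r$ times gives
$$c\le\psi(t_0)\le N^{1/24}\{\psi(\gamma^{-r}t_0)+rN^{-1/12}\}.$$
Thus $\psi(\gamma^{-r}t_0)\ge N^{-1/12}$, and (17) forces $\gamma^{-r}t_0\le z_0+K\sqrt{\log N}$. On the other hand, $t_0/\gamma>z_0-1$, so
$$\gamma^{-r}t_0\ge(z_0-1)\{1+(r-1)/H\}.$$
It follows that $z_0\le2+KH/\sqrt{\log N}$, which also holds if $z_0<2$. Hence $\int Z^2dU\le K(1+H^2/\log N)$. Neither this constant nor the one in (16) depends on $K_0$, so a large $K_0$ gives a contradiction.

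*Step 4: termination.* Counting $\mathcal C$ and its slices, there are at most $2d(N+1)^2+1$ convex sets, and they only shrink. By Step 3, in each round the least-norm point $\beta$ of one of them violates a new constraint by at least $N^{-1/5}$. That set either becomes empty, or its new least-norm point $\beta'$ satisfies
$$\|\beta'-\beta\|_1\ge\frac{N^{-1/5}}{2B},\qquad|\beta'|^2\ge|\beta|^2+|\beta'-\beta|^2.$$
The dimension is $2dN+2$, and all squared norms are at most $(4d_0H)^2$. The number of rounds is therefore $(Nd)^{O(1)}$. At termination, $|\widehat{\mathcal K}|\le3m$. ∎

### B.4 Proof of Theorem 2(ii)

The hypotheses make $d_0$ and $H$ larger than any given constant. Take
$$m=\min\{\lfloor d/d_0\rfloor,\ \lfloor c_1H^2/\log N\rfloor\}\ge1$$
disjoint blocks $I_1,\dots,I_m$ of $d_0$ features each, where $c_1$ is small. Put $Y_i=d_0^{-1/2}\sum_{j\in I_i}(2x_j-1)$. Under $U$ these variables are independent and satisfy $U(|Y_i|>y)\le2e^{-y^2/2}$. Their common density $f$ is even and log-concave with variance $1/3$, so $f(0)\le K$.

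We first bound the score of $f$. For $1\le y\le\sqrt{d_0}/6$, let $\lambda=3(y+1)/\sqrt{d_0}\le1$. Under the density $\prod_{j\in I_1}\{1+\lambda(2x_j-1)\}$, the variable $Y_1$ has mean $y+1$ and variance at most $1/3$. It therefore lies in $[y,y+2]$ with probability at least $2/3$. By Cauchy–Schwarz,
$$4/9\le(1+\lambda^2/3)^{d_0}\,U(y\le Y_1\le y+2)\le2e^{3(y+1)^2}f(y).$$
Thus $\log\{f(0)/f(y)\}\le Ky^2$. Concavity of $\log f$ then gives
$$|(\log f)'(y)|\le K(1+|y|)\qquad(|y|\le\sqrt{d_0}/12).$$

Let $y_0=\sqrt{d_0}/24$. Define $\chi_i=\log\{\gamma f(Y_i)/f(Y_i/\gamma)\}$ when $|Y_i|\le y_0$, and $\chi_i=0$ otherwise. Then $|\chi_i|\le K(1+Y_i^2)/H$, so $\chi_i$ is subexponential with scale $K/H$. Also,
$$\int e^{-\chi_i}dU=U(|Y_i|\le y_0/\gamma)+U(|Y_i|>y_0)\ge1.$$
Since $e^{-z}\le1-z+z^2e^{|z|}$, it follows that $\int\chi_i\,dU\le K/H^2$.

Let $\mathcal E$ be the set of values of $Y$ for which $\max_i|Y_i|\le y_0$ and $\sum_i\chi_i\le\log C$. Bernstein's inequality gives
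$$U(Y\notin\mathcal E)\le2me^{-y_0^2/2}+\exp\{-c'\min(H^2/m,H)\}\le N^{-2},$$
provided that $c_1$ and the constant $c$ in the theorem are small. Here we used $m\le H^2\le N$.

The set $\mathcal E$ satisfies the condition of Lemma 4(ii) for the joint density of $Y$. We thus obtain a single kernel $P$ with $\gamma PY_i=Y_i$ for all $i$, almost everywhere on $\{Y\in\mathcal E\}$. Apply Lemma 4(i) with $V_0=0$ and $V_i=\sqrt{d_0}\,Y_i/4$. Each nonzero component of $V_i$ has variance $1/48$, so $\mathcal K_v=I_i$ in instance $i$.

All these instances have the same state and action law, and the same reward law on $\{Y\in\mathcal E\}$. Each data law is therefore within total variation distance $1/N$ of that of instance 0.

A list of at most $md_0/2$ features contains at most half of the blocks. Under instance 0, some block $I_i$ is consequently contained in the list with probability at most $1/2$. Under instance $i$, this probability is at most $1/2+1/N<2/3$. This proves the screening bound. Finally, $\|V_1-V_0\|_2=\sqrt{d_0/48}$, and the two-point bound proves the claim about estimation. ∎
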